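\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{nota}[teo]{Remark}
\newtheorem{ex}[teo]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Mixed Moreau Envelopes in Rough Media of Bounded Contrast,\\
Local Schemes and the Optimal Dimension-Free Order $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a convex domain with the Euclidean distance, Moreau envelopes and compensated convex transforms can be computed by a local iteration of Zhang, Orlando and Crooks. We consider these operators for an arbitrary length metric that is bi-Lipschitz equivalent to the Euclidean one. This covers non-convex Lipschitz domains and costs that are bounded above and below, without continuity or separation of scales. For every such metric and every grid size $h$ we construct a graph on the grid, with a stencil of bounded width and equal edge weights, that reproduces all distances to within $O(\sqrt h)$. The graph depends on the metric but not on the data. On it, a version of the same iteration computes the Moreau envelopes and compensated convex transforms of any bounded function to order $1/2$. We then prove that no higher order holds in all dimensions: the best order attainable by local weighted graphs tends to $1/2$ as the dimension $n$ tends to infinity. We also show that it is strictly less than one for every $n\ge3$. Both lower bounds hold for isotropic costs of arbitrarily small contrast.
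\end{abstract}

\noindent{\bf Mathematics Subject Classification}: 49M25, 65N15, 52A41, 51F30, 05C12

\section{Introduction}

We study two questions. The first is whether Moreau envelopes, and the transforms built from them, can be computed by a local iteration on a pixel grid when the domain is not convex and the medium has structure at all scales, including scales below the pixel size. The second is how accurate such an iteration can be.

Compensated convex transforms were introduced by Zhang \cite{Zha08}. Each is the composition of a lower and an upper Moreau envelope with the same parameter. Zhang, Orlando and Crooks \cite{ZOC} used this description to localize the transforms to bounded convex domains. They also gave a scheme, derived from a decomposition of the squared distance transform \cite{HM94}, in which the $i$-th sweep compares each pixel with its neighbours and charges a multiple of $2i-1$ for a move. The scheme yields the discrete Moreau envelope after finitely many sweeps, and its error is $O(h)$ for Lipschitz data \cite[Section 4]{ZOC}.

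These results concern the Euclidean distance. On a non-convex domain, however, that distance carries information across gaps and holes, and in grey-weighted morphology \cite{Soi04} the length of a path depends on the image itself. In both situations the natural distance on a set $X$ is
\begin{equation}\label{eq:dc}
d_c(x,y)=\inf\Big\{\int_\gamma c\,|dz|:\ \gamma\subset X\text{ is a rectifiable curve from $x$ to $y$}\Big\},
\end{equation}
where $c$ is a cost. More generally, let $d$ be a length metric on a compact set $X\subset[0,1]^n$ with
\begin{equation}\label{eq:bilip}
|x-y|\le d(x,y)\le\Lambda|x-y|\qquad(x,y\in X).
\end{equation}
For a bounded function $f$ on $X$ and $\lambda>0$ we set
\begin{equation}\label{eq:env}
\begin{aligned}
M_\lambda(f)(x)&=\inf_{y\in X}\{f(y)+\lambda d(x,y)^2\},& M^\lambda(f)&=-M_\lambda(-f),\\
C^l_\lambda(f)&=M^\lambda(M_\lambda(f)),& C^u_\lambda(f)&=M_\lambda(M^\lambda(f)).
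\end{aligned}
\end{equation}
For convex $X$ and $c=1$ these are the local operators of \cite{ZOC}. We seek error bounds in which the medium enters only through $\Lambda$.

The usual theory does not provide such bounds. The $\sqrt h$ estimates for monotone schemes, which go back to Crandall and Lions \cite{CL84}, require regularity of the coefficients or a structural condition on their discontinuities \cite{DE04}. Indeed, no scheme that only samples $c$ at grid points can converge uniformly over our class, since $c$ may equal $\Lambda$ at all the samples and $1$ outside tiny balls around them. Homogenized schemes \cite{OTV09} rely on a separation of scales. For linear elliptic equations, by contrast, no such assumption is needed: M\aa lqvist and Peterseim \cite{MP14} obtain first order for bounded, uniformly elliptic coefficients with stencils of logarithmic width. One may ask whether distances behave in the same way.

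Our starting point is that the iteration of \cite{ZOC} has a version on every graph whose edges all have the same weight, where it computes the Moreau envelope for the graph distance. The problem is therefore to represent $d$ by a local graph. For the Euclidean plane, Burago and Ivanov \cite{BI} found a weighted graph with error $O(h)$, and they asked which other spaces can be approximated with bounded additive error. Nearest-neighbour weights for the plane are studied in \cite{Squishy}, and the case of a fixed source in \cite{Ben26}. General length metrics are approximated by graphs, qualitatively, in \cite{CG24}. We know of no earlier rate for local graphs that is uniform over the class \eqref{eq:bilip}.

Let $\theta_n$ be the best order with which local weighted graphs approximate all the metrics \eqref{eq:bilip} in dimension $n$ (Definition \ref{def:theta}). For every $\Lambda>1$ we prove that
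\begin{equation}\label{eq:summary}
\theta_n\ge\tfrac12\quad(n\ge2),\qquad \theta_n<1\quad(n\ge3),\qquad \lim_{n\to\infty}\theta_n=\tfrac12 .
\end{equation}
The order $1/2$ is attained with equal weights and without a logarithmic loss, and so it holds for all four operators in \eqref{eq:env}. The second inequality rules out a graph analogue of the elliptic result from dimension three onwards. The limit follows from an entropy bound, which applies to any way of storing the medium.

The construction of the graph combines portals on a hierarchy of cubes, as in \cite{Aro98}, a variant of the path-buying method for additive spanners \cite{BKMP10,CGK13}, and permutation routing in product networks \cite{BA91}. The lower bounds use Behrend's spheres \cite{Beh46}, Hesse's interleaving of arithmetic progressions \cite{Hes03}, and the idea of Abboud and Bodwin \cite{AB17} of storing one bit on each of many unique shortest paths. In an abstract graph one is free to make a change of path expensive. Under \eqref{eq:bilip} this is impossible, because many paths in a cube must pass very close to each other. The main new device here is a multiscale arrangement in which the cheaper a change of path is, the more often it has to be repeated.

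Section \ref{sec:not} fixes the notation and Section \ref{sec:main} states the main results. Section \ref{sec:scheme} describes the scheme and its error estimate, and Section \ref{sec:ex} the media that give the lower bounds. Section \ref{sec:conc} lists what remains open. The proofs are collected in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

Throughout, $n\ge2$, $\Lambda>1$ and $Q=[0,1]^n$. The letters $C$ and $c_0$ denote positive constants that may change from line to line and depend only on $n$ and $\Lambda$, unless we say otherwise. We write $a\asymp b$ if $c_0b\le a\le Cb$. The grid size $h$ is the reciprocal of a positive integer. The points of $Q_h=Q\cap h\Z^n$ are the \emph{pixels}, and $[x]$ is a fixed choice of pixel nearest to $x\in Q$. The oscillation of $f$ is $O_f=\sup f-\inf f$.

\begin{defi}
A \emph{medium} is a non-empty compact set $X\subset Q$ with a length metric $d$ satisfying \eqref{eq:bilip}. A \emph{smooth cost} is a function $c\in C^\infty(Q)$ with $1\le c\le\Lambda$. It defines the medium $(Q,d_c)$.
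\end{defi}

No bound is placed on the derivatives of a smooth cost. The closure of a Lipschitz domain in $Q$ with a bounded Borel cost $c\ge1$ is a medium for a suitable $\Lambda$. In every medium, any two points are joined by a shortest curve, which we call a geodesic.

\begin{prop}\label{prop:ext}
The metric of any medium extends to a length metric on $Q$ that satisfies \eqref{eq:bilip} with the same $\Lambda$.
\end{prop}

A \emph{weighted graph} $\Gamma$ is a finite connected undirected graph with non-negative edge weights, and $d_\Gamma$ is its shortest-path distance. If its vertices include $Q_h$, its error for a medium $(X,d)$ is
\[
\err(\Gamma,d)=\sup_{x,y\in X}\big|d_\Gamma([x],[y])-d(x,y)\big|.
\]
We say that $\Gamma$ is a graph \emph{on $Q_h$ of range $\rho$} if its vertex set is $Q_h$ and adjacent pixels are at Euclidean distance at most $\rho$. Range $Rh$ means a stencil of radius $R$ pixels.

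\begin{defi}\label{def:theta}
The \emph{optimal order} $\theta_n=\theta_n(\Lambda)$ is the supremum of the numbers $\theta$ for which there is a constant $R$ with the following property. For every $h$ and every medium $(X,d)$, some weighted graph $\Gamma$ on $Q_h$ of range $Rh$ satisfies $\err(\Gamma,d)\le Rh^\theta$.
\end{defi}

We shall use K\H{o}nig's theorem: the edges of a bipartite multigraph of maximum degree $m$ can be partitioned into $m$ matchings. We also need a positional notation in which a digit may take non-integer values.

\begin{lem}\label{lem:digit}
Let $w_0>0$, let $B_1,\dots,B_k$ be positive integers and put $w_i=w_{i-1}/(2B_i)$. Consider numbers $z=\sum_{i=1}^k w_ia_i$ and $z'=\sum_{i=1}^k w_ia_i'$ with real digits $a_i,a_i'\in[0,B_i-1]$. Then $z,z'\in[0,w_0/2]$. If the differences $a_i-a'_i$, $i\le j$, are integers and are not all zero, then $|z-z'|\ge w_j/2$.
\end{lem}

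\section{Main Results}\label{sec:main}

We first state the approximation theorem and then the two obstructions to improving it.

\begin{teo}\label{thm:upper}
There is a constant $C=C(n,\Lambda)$ with the following property. For every medium $(X,d)$ and every $h$ there is a graph $\Gamma$ on $Q_h$ of range $Ch$, all of whose edges have the same weight $s\in[h,Ch]$, such that
\[
\err(\Gamma,d)\le C\sqrt h .
\]
\end{teo}

\begin{nota}
The graph is built once, from finitely many geodesics of the medium. It then serves for all data $f$ and all $\lambda$; see Theorem \ref{thm:scheme}. When $X\ne Q$, the pixels outside $X$ are used as working space.
\end{nota}

Two media represented by the same graph have nearly the same distances. A lower bound for the error therefore follows if there are very many distinguishable media. Put
\[
e_n=2n-26\,n^{4/5},
\]
so that $e_n>n$ for $n>26^5$ and $e_n/n\to2$.

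\begin{teo}\label{thm:entropy}
Let $n>26^5$. For all sufficiently small $\delta>0$ there is a family of at least $\exp(c_0\delta^{-e_n})$ smooth costs such that any two of them, $c$ and $c'$, satisfy
\[
|d_c(p,q)-d_{c'}(p,q)|\ge\delta
\]
for some points $p,q$ on opposite faces of $Q$.
\end{teo}

\begin{coro}\label{cor:sparse}
Let $n>26^5$ and $A\ge1$. For all sufficiently small $h$ there is a smooth cost $c$ such that every weighted graph $\Gamma$ that has at most $Ah^{-n}$ edges, and whose vertices include $Q_h$, satisfies
\[
\err(\Gamma,d_c)\ge c_0\Big(\frac{h^n}{\log(1/h)}\Big)^{1/e_n},\qquad c_0=c_0(n,\Lambda,A).
\]
\end{coro}

\begin{nota}\label{rem:moreau}
Corollary \ref{cor:sparse} allows long edges and auxiliary vertices. The obstruction also applies directly to Moreau envelopes of Lipschitz functions. Let $f_p(y)=2\Lambda^2\sqrt n\,|y-p|$. Since $d(x,p)^2-d(x,y)^2\le f_p(y)$, we have $M_1(f_p)=d(\cdot,p)^2$. Opposite faces are at distance at least $1$, so in Theorem \ref{thm:entropy} the two values of $M_1(f_p)(q)$ differ by at least $2\delta$. Hence any description of the medium from which these envelopes can be recovered with error less than $\delta$ needs $c_0\delta^{-e_n}$ bits in the worst case. Theorem \ref{thm:upper} gives such a description with $C\delta^{-2n}$ bits.
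\end{nota}

For local graphs a power of $h$ is lost already in three dimensions.

\begin{teo}\label{thm:three}
Let $n\ge3$ and $\beta_n=1-1/(73n)$. For all sufficiently small $h$ there is a smooth cost $c$ such that every weighted graph $\Gamma$ on $Q_h$ of range $h^{\beta_n}$ satisfies $\err(\Gamma,d_c)>h^{\beta_n}$.
\end{teo}

Stencils of logarithmic width are covered by this statement. Together the results give
\[
\tfrac12\le\theta_n\le1-\frac1{73n}\quad(n\ge3),\qquad \tfrac12\le\theta_n\le\frac1{2-26\,n^{-1/5}}\quad(n>26^5),
\]
and $\theta_2\ge1/2$, which proves \eqref{eq:summary}.

\section{Numerical Scheme}\label{sec:scheme}

Let $\Gamma$ and $s$ be as in Theorem \ref{thm:upper}, and write $z'\sim z$ for pixels adjacent in $\Gamma$. The following iteration is the graph version of \cite[Algorithm 1]{ZOC}.

\begin{algo}\label{alg:moreau}
Given a bounded function $f$ on $X$ and $\lambda>0$, let $m=\lceil s^{-1}\sqrt{O_f/\lambda}\,\rceil$.
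\begin{enumerate}
\item For each pixel $z$ set $f_0(z)=\inf\{f(y):y\in X,\ [y]=z\}$, with $\inf\emptyset=+\infty$.
\item For $i=1,\dots,m$ and each pixel $z$ set
\[
f_i(z)=\min\Big\{f_{i-1}(z),\ \min_{z'\sim z}f_{i-1}(z')+\lambda s^2(2i-1)\Big\}.
\]
\item Return $M^h_\lambda(f)(x)=f_m([x])$ for $x\in X$.
\end{enumerate}
\end{algo}

Each sweep takes $O(h^{-n})$ operations. We define $M^{\lambda,h}$, $C^{l,h}_\lambda$ and $C^{u,h}_\lambda$ from $M^h_\lambda$ as in \eqref{eq:env}.

\begin{teo}\label{thm:scheme}
For every medium, every bounded $f$ on $X$ and every $\lambda>0$,
\[
\sup_X\big|M^h_\lambda(f)-M_\lambda(f)\big|\le C\big(\sqrt{\lambda O_f\,h}+\lambda h\big).
\]
The same bound holds for the errors of $M^{\lambda,h}(f)$, $C^{l,h}_\lambda(f)$ and $C^{u,h}_\lambda(f)$.
\end{teo}

\begin{nota}
No continuity of $f$ is needed, because the first step takes the infimum over each pixel. If $f$ is Lipschitz, using one sample per pixel instead adds an error $O(h)$.
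\end{nota}

The graph is built in two stages. The first selects geodesics of the medium so that few of them pass through any one place. Let $d$ be a length metric on $Q$ satisfying \eqref{eq:bilip}, let $S\subset Q$ be finite, and let $Q$ be partitioned into cells of $d$-diameter at most $\rho$.

\begin{algo}\label{alg:select}
Fix a geodesic $\gamma_{xy}$ for each unordered pair of distinct points $x,y\in S$. Say that $x$ \emph{reaches} a cell if some geodesic already selected has $x$ as an endpoint and meets that cell. Go through the pairs in any order, and select $\gamma_{xy}$ unless it meets a cell that is reached by both $x$ and $y$.
\end{algo}

\begin{lem}\label{lem:select}
Each cell meets at most $|S|$ selected geodesics. For any distinct $x,y\in S$ there are points $x',y'$ in a common cell such that $x,x'$ lie on a selected geodesic, $y,y'$ lie on a selected geodesic, and
\[
d(x,x')+d(y,y')\le d(x,y)+2\rho .
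\]
\end{lem}

If $S$ is a $\rho$-net on a hypersurface, then about $\rho^{1-n}$ selected geodesics may meet a cell. A cell of side $\rho$ has room for about $(\rho/h)^{n-1}$ paths of pixels, and the two numbers agree when $\rho=\sqrt h$. The second stage shows that this room can be used in full.

\begin{lem}\label{lem:route}
Let $m\ge2$ and $A\ge1$ be integers, and let a cube of $\Z^n$ be tiled by cubic cells of $m^n$ points. Let $H$ be a graph of maximum degree at most two whose vertices are assigned to cells, at most $Am^{n-1}$ to each. Suppose that the cells of adjacent vertices are at distance at most $Am$. Then we can choose
\begin{itemize}
\item for each vertex $v$, a point $\psi(v)$ of its cell and a closed walk through $\psi(v)$, and
\item for each edge $vv'$, a walk from $\psi(v)$ to $\psi(v')$,
\end{itemize}
with the following properties. The walks make unit steps parallel to the axes, stay in the cube, and have between $m$ and $Cm$ steps each. In total they visit each point at most $C$ times. Here $C=C(n,A)$.
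\end{lem}

\section{Extremal Examples}\label{sec:ex}

The media behind Theorems \ref{thm:entropy} and \ref{thm:three} consist of many thin cheap curves, some of which carry a small extra discount. We want the discount on each curve to be visible in the distance between its ends, whatever is done to the other curves.

We write points of $Q$ as $(t,z)$, with $z\in[0,1]^{n-1}$, and call $t$ time. A \emph{family of wires} is a finite set $\cW$ of continuous piecewise affine maps $\gamma:[0,1]\to[0,1]^{n-1}$ with pairwise disjoint graphs.

\begin{defi}
An \emph{itinerary} for $\gamma\in\cW$ consists of times $0=u_0\le u_1\le\dots\le u_k=1$ and wires $\gamma_1,\dots,\gamma_k$ with $\gamma_1=\gamma_k=\gamma$. It \emph{rides} $\gamma_i$ during $[u_{i-1},u_i]$. Its \emph{total jump} is $\sum_{i=1}^{k-1}|\gamma_i(u_i)-\gamma_{i+1}(u_i)|$. The family is \emph{$\eps$-rigid} if, for every $\gamma$, every itinerary for $\gamma$ with total jump at most $\eps$ rides wires other than $\gamma$ for a total time of at most $1/4$.
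\end{defi}

\begin{prop}\label{prop:media}
Let $K\ge1$ and $a=(1+\Lambda)/2$. There are constants $\kappa,c_0\in(0,1)$ and $C$, depending only on $n,\Lambda,K$, such that the following holds. Let $\cW$ be an $\eps$-rigid family of $K$-Lipschitz wires, with $0<\eps\le1$. Put $\eta=c_0\eps$, $p_\gamma=(0,\kappa\gamma(0))$ and $q_\gamma=(1,\kappa\gamma(1))$. For each $U\subset\cW$ there is a medium $(Q,d_U)$ with these properties.
\begin{itemize}
\item[$(i)$] If $\gamma\in U$ then $d_U(p_\gamma,q_\gamma)\le a-\eta$. If $\gamma\notin U$ then $a-\eta/2\le d_U(p_\gamma,q_\gamma)\le a$.
\item[$(ii)$] Suppose that $x=(t,z)$ satisfies $d_U(p_\gamma,x)+d_U(x,q_\gamma)<a+\eta$. Then there is an itinerary for $\gamma$ with total jump at most $\eps$ such that $|z-\kappa\gamma'(t')|\le C(\eps+|t-t'|)$ whenever it rides $\gamma'$ at time $t'$.
\item[$(iii)$] $d_U$ is a uniform limit of distances $d_c$ with smooth costs $c$.
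\end{itemize}
\end{prop}

Our wires record the running of a simple machine. The machine has $L$ \emph{levels} with $N$ \emph{registers} each. Let $\cA_0\subset\cA$ and $\cV$ be finite sets of integer vectors, where every point of $\cV$ is an extreme point of the convex hull of $\cV$. A \emph{run} is specified by giving each register an initial state in $\cA_0$ and an \emph{increment} in $\cV$. There are thus $(|\cA_0||\cV|)^{LN}$ runs.

All runs follow the same timetable. Level $j$ divides $[0,1]$ into $\ell_j$ equal \emph{rounds}. Each round is divided into $N$ equal \emph{turns}, one for each register of the level, and each turn into three equal \emph{phases}. During the middle phase of its turn, a register with increment $v$ passes from its state $\alpha$ to $\alpha+v$. We assume that all states stay in $\cA$. The \emph{reading} of a register is the pair $(\alpha,\alpha+v)$ throughout this closed middle phase, and is its current state at all other times.

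\begin{prop}\label{prop:rigid}
Let a continuous piecewise affine map $[0,1]\to[0,1]^{n-1}$ be assigned to each run, and let $\sigma>0$. Suppose that, whenever the maps of two runs are at distance at most $\sigma$ at a time $t$,
\begin{itemize}
\item[\rm(H1)] the two runs have the same readings at time $t$;
\item[\rm(H2)] if their increments differ in a register of level $j$, that distance is at least $\sigma/\ell_j$.
\end{itemize}
Then distinct runs have disjoint graphs, and the maps form an $\eps$-rigid family of wires with $\eps=\sigma/(4L)$. Moreover, along any itinerary for $\gamma$ with total jump at most $\eps$, the wire being ridden always has the same readings as $\gamma$.
\end{prop}

Condition (H2) expresses the balance on which the examples rest. Changing an increment of level $j$ may cost as little as $\sigma/\ell_j$, but that increment is tested $\ell_j$ times.

In both examples the coordinates of a wire are written in the notation of Lemma \ref{lem:digit}, with three kinds of digits.
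\begin{itemize}
\item \emph{Increment digits} hold an integer code for the increment of a register. They never change.
\item \emph{State digits} hold an integer code for the state of a register. In the middle phase of its turn they move affinely from the old code to the new one.
\item \emph{Signal digits} rise affinely from $0$ to an integer code for $(\alpha,\alpha+v)$ in the first phase of a turn. They keep that value in the middle phase and return affinely to $0$ in the third.
\end{itemize}
All codes are injective, and digits not mentioned are zero.

\begin{ex}\label{ex:high}{\bf A multiscale family in high dimension.}
Let $L\ge3$, $n\ge(L+1)^5$ and let $B\ge2^L$ be an integer. Put
\[
N=L^2,\qquad \ell_j=(2B)^{j-1},\qquad r=B^{L^2},\qquad \nu=L^2(L+1),
\]
\[
\cA_0=\{0,\dots,r-1\}^L,\qquad \cA=\{0,\dots,B^Lr-1\}^L .
\]
Then $|\cA|=B^\nu$, so elements of $\cA$ can be coded by $\nu$ digits from $\{0,\dots,B-1\}$. Let $\cV$ be a largest subset of $\cA_0$ on which $|v|^2$ is constant. Then $|\cV|\ge r^{L-2}/L$. All states stay in $\cA$, because $\ell_L+1\le B^L$.

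Each coordinate has $2L$ digits, with $w_i=(2B)^{-i}$. We take $N$ groups of $\nu$ coordinates. The $b$-th register of level $j$ keeps its state in the $j$-th digits of the $b$-th group, and its increment in the $(L+j)$-th digits of that group. Each level also has $2\nu$ coordinates of its own, whose $L$-th digits are its signal digits. This uses $\nu(N+2L)=L^3(L+1)(L+2)\le n-1$ coordinates. A digit belonging to level $j$ changes its coordinate by at most $1/(2\ell_j)$ during a phase of length $1/(3N\ell_j)$. Hence the Lipschitz constant of the wires is bounded in terms of $L$ alone.

We check (H1) and (H2) with $\sigma=w_{L+1}/2$, using Lemma \ref{lem:digit}. Let two runs be within $\sigma<w_L/2$ of each other at time $t$. A level that is in a middle phase has integer signal digits, so these agree in the two runs. Its moving register therefore has the same reading, and the same state digits, in both runs. All other state digits are integers, so they agree too. This proves (H1). In the $N$ groups the first $L$ digits now cancel. A difference in an increment of level $j$ thus gives a distance of at least $w_{L+j}/2=\sigma/\ell_j$, which is (H2). We obtain an $\eps$-rigid family with
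\begin{equation}\label{eq:high}
\eps\asymp B^{-(L+1)},\qquad |\cW|\ge\big(r^{2L-2}/L\big)^{L^3}\ge c_0B^{2L^5(L-1)} .
\end{equation}
\end{ex}

\begin{ex}\label{ex:three}{\bf A family in three dimensions.}
Let $r\ge2$ be an integer, $L=1$, $N=4$ and $\ell=\ell_1=r^2$. Put
\[
\cV=\{(i,i^2):0\le i<r\},\quad \cA_0=\Z^2\cap\big([0,r^3)\times[0,r^4)\big),\quad \cA=\Z^2\cap\big([0,2r^3)\times[0,2r^4)\big).
\]
We use two coordinates with five digits each, where
\[
w_0=1/\ell,\qquad B_1=B_2=|\cA|=4r^7,\qquad B_3=|\cA||\cV|=4r^8,\qquad B_4=B_5=r .
\]
Thus $w_3=r^{-24}/512$ and $w_5=w_3/(4\ell)$. Each coordinate houses two registers, with their states in digits $1,2$ and their increments in digits $4,5$. The signal digit of a register is the third digit of the \emph{other} coordinate. Each coordinate has speed at most $6$.

Let $\sigma=w_3/8$, and let two runs be within $\sigma$ of each other at time $t$. Outside the middle phases all state digits are integers, so they agree. In a middle phase the coordinate carrying the signal has integers in its first three digits, so these agree. The moving state digit is then the same in both runs, and hence so is the remaining state digit. This proves (H1).

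For (H2), consider the register whose turn it is. If its increment is the same in both runs, the signals agree, and the first three digits cancel in both coordinates. If its increments differ, we look at the coordinate that houses it. There the third digit is zero, so the first three digits again cancel. In either case, different increments give a distance of at least $w_5/2=\sigma/\ell$. For every $n\ge3$ we thus obtain an $\eps$-rigid family with
\begin{equation}\label{eq:three}
\eps\asymp r^{-24},\qquad |\cW|=r^{32}.
\end{equation}
\end{ex}

\section{Conclusions}\label{sec:conc}

Once the stencil is adapted to the medium, the local iteration for Moreau envelopes needs neither convexity of the domain nor continuity of the cost. Under \eqref{eq:bilip} alone it converges with order $1/2$, and no family of sparse weighted graphs achieves a higher order in all dimensions. We have not determined $\theta_n$ for any fixed $n$, and the constants in the lower bounds are far from optimized. In particular, it remains open whether $\theta_2=1$.

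\appendix
\section{Appendix: Proofs of main results}

\noindent{\bf Proof of Proposition \ref{prop:ext}.}
For $x,y\in Q$ let
\[
\bar d(x,y)=\min\Big\{\Lambda|x-y|,\ \min_{p,q\in X}\big(\Lambda|x-p|+d(p,q)+\Lambda|q-y|\big)\Big\}.
\]
By \eqref{eq:bilip}, $\bar d$ satisfies the triangle inequality and the same two bounds, and it equals $d$ on $X$. Each value $\bar d(x,y)$ is realized by a curve made of segments and at most one geodesic of $X$. Hence $\bar d$ is a length metric.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:digit}.}
Since $w_l(B_l-1)\le(w_{l-1}-w_l)/2$, we have $\sum_{l>i}w_l(B_l-1)\le w_i/2$. The case $i=0$ gives the first claim. If $i\le j$ is the first index with $a_i\neq a_i'$, then $|z-z'|\ge w_i-w_i/2\ge w_j/2$.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:select}.}
Whenever a geodesic that meets a given cell is selected, the number of points of $S$ that reach the cell increases. This proves the first claim. If $\gamma_{xy}$ is selected, take $x'=y'=x$. Otherwise some point $z\in\gamma_{xy}$ lies in a cell reached by both $x$ and $y$, at points $x'$ and $y'$ say. Then
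$d(x,x')+d(y,y')\le d(x,z)+d(z,y)+2\rho=d(x,y)+2\rho$.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:route}.}
Let $I=\{0,\dots,m-1\}$. We first recall a standard fact (cf.\ \cite{BA91}). Every permutation $\pi$ of $I^k$ is a product of $2k-1$ permutations, each of which changes only one coordinate, and the sequence of these coordinates does not depend on $\pi$.

To see this, for each $u\in I^k$ join the first $k-1$ coordinates of $u$ to those of $\pi(u)$. This gives an $m$-regular bipartite multigraph on two copies of $I^{k-1}$. Partition its edges into matchings indexed by $I$. First replace the last coordinate of each $u$ by the index of its matching. Next, by induction, permute the first $k-1$ coordinates in all $m$ layers at once, according to these matchings. Finally set the last coordinate to that of $\pi(u)$.

Now identify each cell with $I^n$ and let
\[
D=\{u\in I^n:\ u_1+\dots+u_n\equiv0\pmod m\}.
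\]
Every axis-parallel line of a cell contains exactly one point of $D$, and the first $n-1$ coordinates identify $D$ with $I^{n-1}$. Place the vertices of each cell on $D$, at most $A$ at each point. This defines $\psi$. The closed walk at $\psi(v)$ runs back and forth once along the line of the cell through $\psi(v)$ in the first direction, and it has $2(m-1)\ge m$ steps. We begin the walk of each edge with such a closed walk, which ensures the lower bound on its length.

Orient the edges of $H$. The edges from a cell $E$ to a cell $E'$, possibly equal to $E$, form a bipartite multigraph of degree at most $2A$ on two copies of $D$. Split it into $2A$ matchings and extend each to a permutation of $D$. To route one permutation, first translate $D$ from $E$ to $E'$, one coordinate direction at a time. Then perform the $2n-3$ permutations given by the fact above. A permutation that changes coordinate $i<n$ is performed by moving each point in direction $i$, along the line through its starting position, and then in direction $n$, along the line through its final position.

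There are at most $5n$ stages in all. In each stage, distinct points move along distinct parallel lines for at most $Cm$ steps. Each cell is visited on behalf of at most $C$ pairs $(E,E')$. The bounds follow.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:upper}.}
By Proposition \ref{prop:ext} we may assume that $X=Q$. Let $J\ge1$ be an integer, to be chosen in Step 5; no constant below depends on it. For $0\le j\le J$ put
\[
s=\tfrac12\,16^{-J},\qquad T_j=8^{-j},\qquad \sigma_j=4^{-J}2^{-j},\qquad h_j=2^{j+1}s,\qquad m_j=4^{J-j}.
\]
Then
\[
T_j/\sigma_j=\sigma_j/h_j=m_j,\qquad T_J=\sigma_J,\qquad \sum_j\sigma_j\le2\sigma_0=2\sqrt{2s}.
\]
The \emph{boxes} of level $j$ are the closed dyadic cubes of side $T_j$ in $Q$. Let $W_j$ be the union of their boundaries, so that $W_j\subset W_{j+1}$. The \emph{cells} of level $j$ are the dyadic cubes of side $\sigma_j$, with boundary points assigned so that they partition $Q$.

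\smallskip\noindent{\it Step 1: geodesics and stations.}
For a box $P$ of level $j<J$ let $S_P=P\cap W_{j+1}\cap\sigma_{j+1}\Z^n$. Then $|S_P|\le Cm_j^{n-1}$, and every point of $P\cap W_{j+1}$ is within $C\sigma_j$ of $S_P$. Apply Algorithm \ref{alg:select} to $S_P$ and the cells of level $j$. Let $\cH_j$ be the collection of the geodesics selected for all boxes of level $j$. Those selected for $P$ stay within $\Lambda\sqrt n\,T_j$ of $P$. By Lemma \ref{lem:select}, each cell of level $j$ therefore meets at most $Cm_j^{n-1}$ members of $\cH_j$.

On each member of $\cH_j$ mark \emph{stations} at $d$-distance $0,\sigma_j,2\sigma_j,\dots$ from one end. Stations on different members are regarded as distinct. A pair of consecutive stations is a \emph{link}. A cell contains at most $C$ stations of one geodesic, hence at most $Cm_j^{n-1}$ stations of level $j$.

\smallskip\noindent{\it Step 2: an abstract graph.}
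Let $G$ be the graph formed by the following paths, all of whose edges have weight $s$.
\begin{itemize}
\item Any two nearest neighbours in $Q_s$ are joined by a path of $\lceil\Lambda\rceil$ edges. These paths form the \emph{base}.
\item The two stations of a link of level $j$ are joined by a path of $\sigma_j/s$ edges.
\item Each station $v$ of level $j$ is joined to a point $\psi(v)\in Q_s$ of its cell by a \emph{ramp}, which is a path of $\lceil\Lambda\sqrt n\,\rceil\sigma_j/s$ edges. The point $\psi(v)$ is chosen in Step 4.
\end{itemize}
The weight of each of these paths is at least the $d$-distance between its ends. Hence $d_G\ge d$ on $Q_s$.

\smallskip\noindent{\it Step 3: the upper bound for $d_G$.}
For $x,y\in Q$ let $\tilde d(x,y)$ be the $d_G$-distance between fixed nearest points of $Q_s$. This function satisfies the triangle inequality, and the base gives $\tilde d(x,y)\le C(|x-y|+s)$.

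If $x,x'$ lie on one member of $\cH_j$, we can travel between the stations nearest to them, using a ramp at each end. So $\tilde d(x,x')\le d(x,x')+C\sigma_j$. By Lemma \ref{lem:select} the same bound, with a larger $C$, holds for any two points of $S_P$. Therefore, for every box $P$ of level $j<J$,
\begin{equation}\label{eq:box}
\tilde d(x,y)\le d(x,y)+C\sigma_j\qquad(x,y\in P\cap W_{j+1}).
\end{equation}

Now let $x,y\in Q$ be arbitrary, and let $\gamma$ be a geodesic from $x$ to $y$. If $\gamma$ misses $W_J$, then $\tilde d(x,y)\le C\sigma_J$. Otherwise let $i\ge1$ be the least index such that $\gamma$ meets $W_i$. For $i\le j\le J$ let $x_j$ and $y_j$ be the first and last points of $\gamma$ on $W_j$. The points
\[
x,\ x_J,\dots,x_i,\ y_i,\dots,y_J,\ y
\]
occur on $\gamma$ in this order. The whole of $\gamma$ lies in one box of level $i-1$, so \eqref{eq:box} applies to $x_i,y_i$. The arc from $x$ to $x_j$ lies in one box of level $j$. So \eqref{eq:box} applies to $x_{j+1},x_j$ for $i\le j<J$, and $\tilde d(x,x_J)\le C\sigma_J$. The same holds at the other end. Summing, we get $\tilde d(x,y)\le d(x,y)+C\sum_j\sigma_j$. Thus
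\begin{equation}\label{eq:G}
d\le d_G\le d+C\sqrt s\qquad\text{on }Q_s .
\end{equation}

\smallskip\noindent{\it Step 4: drawing $G$ with bounded overlap.}
Let $Z_j\subset Q_s$ be the lattice of centres of the dyadic cubes of side $h_j$. Each cell of level $j$ contains $m_j^n$ of its points. For each $j<J$ apply Lemma \ref{lem:route} on $Z_j$, with $m=m_j$, to the stations and links of level $j$. This defines $\psi$ on the stations. It also provides a walk for each link and a closed walk for each ramp.

Regard all these walks as walks in $Q_s$. Those of level $j$ have between $\sigma_j/s$ and $C\sigma_j/s$ steps, and they visit each point at most $C$ times in total. Since $n\ge2$, every point that they visit has a coordinate that is an odd multiple of $2^js$. A point of $Q_s$ is therefore visited by walks of at most $n$ levels.

Extend $\psi$ to all vertices of $G$ as follows. It fixes $Q_s$, and it sends the inner vertices of each base path to one end of that path. It spreads the vertices of each link and each ramp evenly along the corresponding walk. A link or ramp has about as many edges as its walk has steps, up to a constant factor. Hence $\psi$ sends adjacent vertices to points at distance at most $Cs$, and its fibres have at most $C_1=C_1(n,\Lambda)$ elements.

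From a vertex $v$ of a link or ramp we can reach $\psi(v)$ by going to a station, down its ramp and along the base. So $d_G(v,\psi(v))\le C\sqrt s$, and this is also true for vertices of the base. With \eqref{eq:G} we obtain, for all vertices $v,v'$ of $G$,
\begin{equation}\label{eq:psi}
|d_G(v,v')-d(\psi(v),\psi(v'))|\le C\sqrt s .
\end{equation}

\smallskip\noindent{\it Step 5: passing to pixels.}
Put $C_2=2(C_1+1)$. If $C_2h>1/32$, the nearest-neighbour grid with weights $h$ already proves the theorem. Otherwise choose $J\ge1$ so that $C_2h\le s<16C_2h$. Assign each pixel to a nearest point of $Q_s$. Then each $z\in Q_s$ receives at least $C_1$ pixels. Identify the vertices in $\psi^{-1}(z)$ with distinct pixels assigned to $z$. Attach each remaining pixel assigned to $z$ to the base vertex $z$ by a single edge of weight $s$.

The result is a graph $\Gamma$ on $Q_h$ of range $Ch$. For each $x\in Q$, the pixel $[x]$ is equal or adjacent to a vertex $v$ of $G$ with $|\psi(v)-x|\le Cs$. The theorem now follows from \eqref{eq:psi}.\hfill$\square$

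\medskip\noindent{\bf Proof of Theorem \ref{thm:scheme}.}
Unrolling the iteration, we see that $f_m(z)$ is the minimum of
\[
f_0(z')+\lambda s^2\sum_{i\in I}(2i-1)
\]
over all sets $I\subset\{1,\dots,m\}$ and all walks with $|I|$ edges from a pixel $z'$ to $z$. The sum is at least $|I|^2$, with equality when $I$ is an initial segment. Put $\hat d(x,y)=d_\Gamma([x],[y])$ and $\rho=\sqrt{O_f/\lambda}\le ms$. A point $y$ with $\hat d(x,y)>\rho$ gives a larger value than $y=x$. Hence
\[
M^h_\lambda(f)(x)=\inf_{y\in X}\{f(y)+\lambda\hat d(x,y)^2\}.
\]
This infimum may be restricted to $\hat d(x,y)\le\rho$, and the one in \eqref{eq:env} to $d(x,y)\le\rho$. With $E=\err(\Gamma,d)\le C\sqrt h$ we get
\[
|M^h_\lambda(f)-M_\lambda(f)|\le\lambda E(2\rho+E),
\]
which is the stated bound. It holds for the upper envelope by symmetry. The exact envelopes are non-expansive in the supremum norm, and the computed ones do not increase the oscillation. So the error of a composition is at most twice this bound.\hfill$\square$

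\medskip\noindent{\bf Proof of Proposition \ref{prop:media}.}
In this proof constants may also depend on $K$. Choose $\kappa$ with $\kappa K<1$ and $\sqrt{1+\kappa^2K^2}<a$. We take $c_0$ small, in particular so that $a-\eta>\sqrt{1+\kappa^2K^2}$. The \emph{track} of $\gamma$ is the graph of $\kappa\gamma$. Put $a_\gamma=a-\eta$ for $\gamma\in U$, and $a_\gamma=a$ otherwise.

A \emph{chain} is a finite concatenation of straight segments in $Q$ and arcs of tracks, which may be traversed in either direction. A segment is charged $\Lambda$ times its length. An arc of the track of $\gamma$ is charged $a_\gamma$ times the length of its time interval. Let $d_U(x,y)$ be the infimum of the charges of chains from $x$ to $y$. This is a length metric satisfying \eqref{eq:bilip}. Following the track of $\gamma$ gives the upper bounds in $(i)$.

Consider a chain from $p_\gamma$ to $q_\gamma$ of charge at most $a+\eta$. Let $S$ be the total length of its segments and $T$ the total time on its arcs. Then $S+T\ge1$, and the charge is at least $(a-\eta)(S+T)+(\Lambda-a)S$. Hence
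\begin{equation}\label{eq:ST}
S\le C\eta,\qquad S+T-1\le C\eta .
\end{equation}
Call a \emph{record arc} the closure of the part of an arc on which the time coordinate exceeds all its earlier values along the chain. The time intervals of the record arcs have disjoint interiors and occur in increasing order. They cover $[0,1]$ except for a set of length at most $S$. By \eqref{eq:ST}, the rest of the chain has Euclidean length at most $C\eta$.

Define an itinerary that starts on $\gamma$, changes to the wire of each record arc at the time when that arc begins, and changes to $\gamma$ at time $1$. The tracks have slope at most one. So each jump is at most $2/\kappa$ times the length of the piece of chain traversed since the previous record arc, or since the start. The total jump is thus at most $C\eta$, which is at most $\eps$ if $c_0$ is small.

By rigidity and \eqref{eq:ST}, the chain spends time at most $1/4+C\eta\le1/2$ on tracks other than that of $\gamma$. If $\gamma\notin U$, its charge is therefore at least $a(S+T)-\eta/2\ge a-\eta/2$. This proves $(i)$.

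For $(ii)$, apply the same construction to a chain through $x$ of charge less than $a+\eta$. The point $x$ lies within $C\eta$ of a record arc. Between times $t$ and $t'$ the position of the itinerary changes by at most $K|t-t'|+\eps$. This gives $(ii)$.

For $(iii)$, let $c_U=\Lambda$ off the tracks and $c_U=a_\gamma/\sqrt{1+\kappa^2|\dot\gamma|^2}$ on the track of $\gamma$, with the smaller value at corners. Then $c_U$ is lower semicontinuous, $1<\min c_U$, $c_U\le\Lambda$, and $d_{c_U}\le d_U$. Conversely, let $\zeta$ be a Lipschitz curve starting at $x$, and put $\phi=d_U(x,\zeta(\cdot))$. Then $|\phi'|\le\Lambda|\dot\zeta|$ almost everywhere. Almost every parameter at which $\zeta$ lies in a given open straight piece of a track is a limit of other such parameters, so there $|\phi'|\le c_U(\zeta)|\dot\zeta|$. Also $\dot\zeta=0$ at almost every parameter at which $\zeta$ is at one of the finitely many corners or ends. Integrating gives $d_U\le d_{c_U}$.

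Finally, choose smooth costs $c_k$ that increase pointwise to $c_U$, and fix $x,y$. Geodesics from $x$ to $y$ for $c_k$ have bounded length, so a subsequence converges uniformly to a curve $\zeta$. By lower semicontinuity of length, $\int_\zeta c_i\le\lim_kd_{c_k}(x,y)$ for every $i$. Monotone convergence now gives $d_{c_k}(x,y)\to d_U(x,y)$. The convergence is uniform because the distances are uniformly Lipschitz.\hfill$\square$

\medskip\noindent{\bf Proof of Proposition \ref{prop:rigid}.}
The increments, together with the readings at any one time, determine a run. So (H1) and (H2) show that distinct runs have disjoint graphs.

Take an itinerary for $\gamma$ with total jump at most $\eps$. By (H1), no jump changes a reading. Fix a register of level $j$, and let $v$ be its increment in $\gamma$. Along the itinerary, each of its $\ell_j$ turns adds one element of $\cV$ to its state. The itinerary begins and ends on $\gamma$, so these elements add up to $\ell_jv$. Since $v$ is an extreme point, they are all equal to $v$. Thus the wire being ridden always has the same readings as $\gamma$. In particular, it equals $\gamma$ whenever all its increments agree with those of $\gamma$.

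Let $F_j$ be the set of times at which the wire being ridden differs from $\gamma$ in an increment of level $j$. In each round of level $j$, every register of that level has the correct increment during the middle phase of its turn. So $F_j$ misses the interior of the round unless some jump in that interior changes an increment of level $j$. By (H2) there are at most $\eps\ell_j/\sigma$ such jumps. Each round has length $1/\ell_j$, so $F_j$ has measure at most $\eps/\sigma$. The time spent off $\gamma$ is therefore at most $L\eps/\sigma=1/4$.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:entropy}.}
Apply Proposition \ref{prop:media} to Example \ref{ex:high} with $L=\lfloor n^{1/5}\rfloor-1$. Take the largest $B$ for which $\eta\ge4\delta$. For each $U\subset\cW$ choose a smooth cost whose distance is uniformly within $\eta/8$ of $d_U$. If $\gamma$ belongs to exactly one of $U$ and $U'$, the two resulting distances between $p_\gamma$ and $q_\gamma$ differ by at least $\eta/4\ge\delta$.

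This gives $2^{|\cW|}$ costs. By \eqref{eq:high}, $|\cW|\ge c_0\delta^{-e}$ with $e=2L^5(L-1)/(L+1)$. Since $n<(L+2)^5$,
\[
\frac e{2n}\ge\Big(1-\frac2{L+2}\Big)^5\Big(1-\frac2{L+1}\Big)\ge1-\frac{13}{L+2}\ge1-13\,n^{-1/5}.
\]
Hence $e\ge e_n$.\hfill$\square$

\medskip\noindent{\bf Proof of Corollary \ref{cor:sparse}.}
Here constants may depend on $A$. Let $\delta=b\,(h^n/\log(1/h))^{1/e_n}$ with $b>0$ small. Since $e_n>n$, we have $h=o(\delta)$. Suppose that every cost in Theorem \ref{thm:entropy} has a graph with at most $Ah^{-n}$ edges and error at most $\delta/3$.

Truncate all weights at $\Lambda\sqrt n+1$, which changes no distance between pixels. Then round them up to multiples of $h^{n+1}$, which changes each distance by at most $Ah$. Up to relabelling the auxiliary vertices, at most $\exp(Ch^{-n}\log(1/h))$ graphs can result. For small $b$ this is less than the number of costs. So two costs lead to the same graph, and their distances differ everywhere by at most $2\delta/3+2Ah<\delta$. This is a contradiction.\hfill$\square$

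\medskip\noindent{\bf Proof of Theorem \ref{thm:three}.}
Apply Proposition \ref{prop:media} to Example \ref{ex:three} with $r=\lfloor h^{-3n/(72n+1)}\rfloor$, and put $\omega=h^{\beta_n}$. By \eqref{eq:three}, as $h\to0$,
\[
\eta\asymp\eps\asymp h^{1-1/(72n+1)},\qquad \eta/h\asymp r^{1/(3n)},\qquad h\le\omega=o(\eta).
\]
Suppose that the theorem fails for some small $h$. By Proposition \ref{prop:media}$(iii)$, for every $U\subset\cW$ there is then a graph $\Gamma$ on $Q_h$ of range $\omega$ with $\err(\Gamma,d_U)\le2\omega$. We shall recover $U$ from fewer than $|\cW|$ bits.

Let $t_i=i/(4\ell)$, $0\le i\le4\ell$, be the times at which turns begin or end. The $i$-th \emph{checkpoint} of $\gamma$ is $(t_i,\kappa z)$, where $z$ is obtained from $\gamma(t_i)$ by setting the increment digits to zero. It depends only on $i$ and on the four states at time $t_i$. It lies within $C\eps$ of $(t_i,\kappa\gamma'(t_i))$ for every wire $\gamma'$ that has these states. A pair of consecutive checkpoints is determined by $i$, the four states and one increment. So all the wires together have at most
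\[
4\ell\,|\cA|^4\,|\cV|\le Cr^{31}
\]
distinct pairs of consecutive checkpoints.

Take a shortest path in $\Gamma$ from $[p_\gamma]$ to $[q_\gamma]$. Each of its vertices $x$ satisfies
\[
d_U(p_\gamma,x)+d_U(x,q_\gamma)\le d_U(p_\gamma,q_\gamma)+6\omega<a+\eta .
\]
For $0<i<4\ell$, the first vertex with time coordinate at least $t_i$ has time coordinate at most $t_i+\omega$. By Proposition \ref{prop:media}$(ii)$ and the last assertion of Proposition \ref{prop:rigid}, this vertex lies within $C\eta$ of the $i$-th checkpoint of $\gamma$.

Let $N_i(\gamma)$ be the set of pixels within $C\eta$ of the $i$-th checkpoint, with $C$ so large that also $[p_\gamma]\in N_0(\gamma)$ and $[q_\gamma]\in N_{4\ell}(\gamma)$. These sets do not depend on $U$, and each has at most $C(\eta/h)^n\le Cr^{1/3}$ elements. With the triangle inequality we obtain
\begin{equation}\label{eq:table}
d_\Gamma([p_\gamma],[q_\gamma])=\min\Big\{\sum_{i=1}^{4\ell}d_\Gamma(x_{i-1},x_i):\ x_i\in N_i(\gamma),\ x_0=[p_\gamma],\ x_{4\ell}=[q_\gamma]\Big\}.
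\end{equation}

Record the distances $d_\Gamma(x,x')$ for all pairs $(x,x')$ that belong to $N_{i-1}(\gamma)\times N_i(\gamma)$ for some $i$ and $\gamma$, rounded to multiples of $h/\ell$. This table has at most $Cr^{31+2/3}$ entries, each of size at most $C$. It therefore takes at most $Cr^{31+2/3}\log r$ bits. By \eqref{eq:table} it determines every $d_U(p_\gamma,q_\gamma)$ to within $4h+2\omega<\eta/4$. By Proposition \ref{prop:media}$(i)$ it then determines $U$. But there are $2^{r^{32}}$ sets $U$, which is a contradiction for large $r$.\hfill$\square$

\end{document}
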